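# Minimax Rates for Structured Prediction with Partial Labelling

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial labelling lowers the cost of annotation by attaching to each input a set that contains its label. Cabannes, Rudi and Bach (2020) showed that kernel ridge regression on the infimum loss learns from such data at the rate $n^{-1/4}$. They assume that each wrong label is absent with probability at least $\eta$, and that the conditional loss $g$ lies in the space of the kernel. This paper determines the optimal rate under these assumptions. For classification with $m$ labels and $\|g\|\le B$, it is $B^2\log m/(\eta^3n)$, up to absolute constants and in the worst case over kernels. It is attained in polynomial time, without knowledge of $B$ or $\eta$. The estimator applies to every proper loss on a finite output space, converges exponentially fast on each fixed problem satisfying the assumptions, and also has optimal rates when no $\eta>0$ exists. We prove that the original estimator misses these minimax rates for every value of its regularization parameter.

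## 1 Introduction

Exact labels are often expensive, while ruling out some wrong labels is cheap. An annotator may recognize the family of a bird without knowing its species, or compare two products without ranking a whole catalogue. Partial labelling models this situation, and a basic question is how many such annotations a tractable algorithm needs.

The problem was studied for classification by Cour et al. (2011) and Liu and Dietterich (2014). Cabannes et al. (2020) treated general losses through the infimum loss. Their main statistical result, Theorem 4, bounds the excess risk of a kernel estimator by $\tilde C\log^2(8/\delta)\,n^{-1/4}$ with probability $1-\delta$. Margin arguments bring the exponent close to $1/2$ (Nowak-Vila et al., 2019). Exponential rates are also known, but they rely on further assumptions or on constants that depend on the input distribution (Cabannes et al., 2021a,b; Vigogna et al., 2022). These results do not identify the best guarantee that the original assumptions allow.

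Our contributions are the following.

- We give a polynomial-time estimator with risk $O(\log(2/\delta)/n)$ under the original assumptions, with a constant that does not depend on the input distribution. The same estimator finds the exact solution, except with exponentially small probability.
- We derive the rate from an oracle inequality that needs neither strict non-ambiguity nor a well-specified kernel.
- We prove a lower bound that matches in the sample size, the ambiguity, the norm and the number of labels simultaneously.
- We show that no value of the regularization parameter makes the original estimator optimal. For instance, on well-specified non-ambiguous problems its worst-case infimum risk is at least of order $n^{-1/4}$, whereas the optimal order is $n^{-1/3}$.

## 2 Partial labelling and the ambiguity profile

In this section, we recall the framework and introduce the quantities that govern the rates.

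Let $\mathcal X$ be a Polish space and $\mathcal Y=\{1,\dots,m\}$ with $m\ge2$. The loss $\ell:\mathcal Y^2\to[0,1]$ is *proper*, meaning that it vanishes exactly on the diagonal. We write $\ell_{\min}=\min_{z\ne y}\ell(z,y)$. We observe $n$ independent pairs $(X_i,S_i)$ from a weak distribution $\tau$, where each $S_i$ is a non-empty subset of $\mathcal Y$. The infimum loss, its conditional mean and its risk are
$$
L(z,S)=\min_{y\in S}\ell(z,y),\qquad g_z(x)=\mathbb E[L(z,S)\mid X=x],\qquad \mathcal R_S(f)=\mathbb E\,g_{f(X)}(X).
$$
Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

### 2.1 Non-ambiguity

**Definition 1 (Non-ambiguity; Cabannes et al., 2020).** The distribution $\tau$ is *non-ambiguous* if, for almost every $x$, exactly one label $f^*(x)$ belongs to $S$ with conditional probability one. It is *$\eta$-strictly non-ambiguous* if moreover $\mathbb P(z\notin S\mid X=x)\ge\eta>0$ for almost every $x$ and all $z\neq f^*(x)$.

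We assume non-ambiguity throughout. The disambiguated distribution $\rho^\star$ of Cabannes et al. (2020) is then the law of $(X,f^*(X))$. The excess risk in their theorem is therefore
$$
\mathcal R(f)=\mathbb E\,\ell(f(X),f^*(X)).
$$

**Definition 2 (Ambiguity profile).** The *gap* at $x$ is $\gamma(x)=\min_{z\ne f^*(x)}g_z(x)$. The *ambiguity profile* is $F(t)=\mathbb P(\gamma(X)<t)$.

The gap is the margin of Nowak-Vila et al. (2019) for the loss $L$. Non-ambiguity gives $g_{f^*(x)}(x)=0$ and $F(t)\to0$ as $t\to0$. Strict non-ambiguity gives $F(\eta\ell_{\min})=0$.

### 2.2 Comparison inequality

A wrong prediction at a point with gap at least $t$ has conditional infimum loss at least $t$. Hence, for every $f$ and $t>0$,
$$
\mathcal R(f)\le F(t)+\mathcal R_S(f)/t. \tag{1}
$$

### 2.3 Regularity and the ridge estimator

Let $k$ be a continuous positive-definite kernel with $k(x,x)\le1$. Let $\mathcal K$ be its reproducing kernel Hilbert space, and $k_x=k(x,\cdot)$. For $h\in\mathcal G=\mathcal K^m$, put
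$$
\|h\|_{\mathcal G}^2=\sum_z\|h_z\|_{\mathcal K}^2,\qquad \|g-h\|_2^2=\sum_z\mathbb E\,(g_z(X)-h_z(X))^2 .
$$
Cabannes et al. (2020) write $L(z,S)=\langle\psi(z),\varphi(S)\rangle_{\mathcal H}$ and assume that $g^\varphi(x)=\mathbb E[\varphi(S)\mid X=x]$ belongs to $\mathcal H\otimes\mathcal K$. For any decomposition, this implies $g\in\mathcal G$, since $g_z=\langle\psi(z),g^\varphi\rangle$. For the decomposition used in their proof, $g^\varphi$ equals $g$.

Their estimator, in the form analyzed in that proof, follows Ciliberto et al. (2016). It predicts a label minimizing
$$
\hat g_z(x)=\sum_i\alpha_i(x)L(z,S_i),\qquad \alpha(x)=(K+\mu I)^{-1}\big(k(x,X_i)\big)_i, \tag{2}
$$
where $K$ is the Gram matrix and $\mu=n\lambda>0$. We call it *plain ridge*.

## 3 Optimal algorithm for partial labelling

In this section, we build our estimator from repeated uses of Eq. (2). The starting point is that $L\in[0,1]$ implies
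$$
\operatorname{Var}(L(z,S)\mid X=x)\le g_z(x). \tag{3}
$$
At a single input, about $1/t$ observations therefore suffice to tell $g_z=0$ from $g_z=t$. Plain ridge can need $1/t^2$, because it also averages over inputs where $z$ is clearly wrong and the variance is large. We discard those pairs $(x,z)$ progressively. A second device, which locates the errors of the current predictor, avoids a factor $\log n$.

**Fitting on a list.** A *list* is a measurable map $\Lambda:\mathcal X\to2^{\mathcal Y}$. To fit a batch on $\Lambda$, compute each $\hat g_z$ by Eq. (2), using only the examples with $z\in\Lambda(X_i)$. If there are none, set $\hat g_z=0$.

**Improvement step.** The step takes a predictor $f$, a level $t\in\{1,\frac12,\frac14,\dots\}$ and two fresh batches of $N\ge0$ examples.

1. *Audit.* Fit the first batch on the list $x\mapsto\{f(x)\}$, with $\mu=64/t$. Let $U=\{x:\hat g_{f(x)}(x)>t/2\}$.
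2. *Repair.* Write $\theta=t/64=2^{-J}$ and $\theta_j=2^{-j}$. Let $\Lambda_0$ equal $\mathcal Y$ on $U$ and $\emptyset$ elsewhere. For $j=1,\dots,J$, fit $\lfloor N/2^{J-j+1}\rfloor$ unused examples of the second batch on $\Lambda_{j-1}$, with $\mu_j=100(\log m+J-j)/\theta_j$. Call the result $\hat g^j$, and set
$$
\Lambda_j(x)=\{z\in\Lambda_{j-1}(x):\hat g^j_z(x)\le\theta_j/2\}.
$$
3. *Output.* Let $f^+=f$ outside $U$. For $x\in U$, let $f^+(x)$ be the smallest label in the last non-empty set among $\Lambda_0(x),\dots,\Lambda_J(x)$.

**Cascade.** Given $n$ examples and a level $t$, start from a constant predictor. For $s=\lceil\log_2(n+1)\rceil,\dots,1,0$, apply the improvement step with $N=\lfloor n/2^{s+2}\rfloor$. This uses at most $n$ examples.

**Final estimator.** For $n\ge2$, split the data into a training set and a validation set, each of size $n'=\lfloor n/2\rfloor$.

1. For all integers $0\le j,l\le\log_2n$, cut the training set into $2^l$ blocks of size $\lfloor n'/2^l\rfloor$. Run the cascade at level $2^{-j}$ on each block, and give each output $f$ the weight $\pi_f=2^{-j-2l-2}$. Among these outputs, let $\tilde f$ minimize the total infimum loss on the validation set plus $\log(1/\pi_f)$.
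2. For each $\lambda\in\{1,\frac12,\dots\}$ with $\lambda\ge1/n$, compute plain ridge scores $\hat g^\lambda$ on the training set, with $\mu=n'\lambda$. Call $\lambda$ *safe* if, for every training example, $S_i$ contains all $z$ such that $\hat g^\lambda_z(X_i)\le\min_y\hat g^\lambda_y(X_i)+4\lambda$. If a safe value exists, let $\bar f$ be the plain ridge predictor for the largest one.
3. Return $f_n=\bar f$ if $\bar f$ exists and has zero validation loss. Otherwise return $f_n=\tilde f$.

The estimator depends only on $k$, $\ell$ and the data. Given the values $L(z,S_i)$, training takes $O(mn^3\log n)$ arithmetic operations and kernel evaluations, dominated by the linear systems. A prediction takes $O(mn)$.

### 3.1 Theoretical guarantees

Our main result is the following inequality, proven in Appendix A.3.

**Theorem 1 (Oracle inequality).** Let $\tau$ be non-ambiguous. Fix $n\ge2$, $\delta\in(0,1)$, $t\in(0,1]$ and $h\in\mathcal G$, and put
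$$
\Gamma=F(t)+\frac{\|g-h\|_2^2}{t^2}+\frac{(1+\|h\|_{\mathcal G}^2\log m)\log(2/\delta)}{t^3\,n}.
$$
With probability at least $1-\delta$,
$$
\mathcal R(f_n)\le C\,\Gamma\qquad\text{and}\qquad\mathcal R_S(f_n)\le C\,t\,\Gamma .
$$

Since $f_n$ does not depend on $\delta$, integrating the tail gives the same bounds in expectation, without the factor $\log(2/\delta)$.

Consistency also follows. Suppose that $\mathcal K$ is dense in $L^2(\tau_{\mathcal X})$. Take $\delta=n^{-2}$, apply the Borel–Cantelli lemma, and let first $h\to g$ and then $t\to0$. This gives $\mathcal R(f_n)\to0$ almost surely.

The next statement, proven in Appendix A.4, covers the setting of Theorem 4 of Cabannes et al. (2020).

**Theorem 2 (Convergence rates).** Let $\tau$ be $\eta$-strictly non-ambiguous, with $g\in\mathcal G$.

(i) For all $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
\mathcal R(f_n)\le C\,\frac{1+\|g\|_{\mathcal G}^2\log m}{(\eta\,\ell_{\min})^3}\cdot\frac{\log(2/\delta)}{n}.
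$$

(ii) There is $c>0$, depending on $\tau$, $k$ and $\ell$, such that $\mathbb P(\mathcal R(f_n)>0)\le c^{-1}e^{-cn}$ for all $n\ge2$.

### 3.2 Lower bound

We now show that the rate in (i) is optimal, and hence that the constant in (ii) cannot be made uniform. Take $\mathcal X=\{0,1,2,\dots\}$ and
$$
k(x,x')=\tfrac12(1+\mathbf 1_{x=x'}). \tag{4}
$$
This is a Gaussian kernel restricted to equidistant points of a Hilbert space. It is bounded, continuous and universal. The proof of the next theorem is in Appendix A.5.

**Theorem 3 (Minimax lower bound).** Consider the kernel (4) and the 0-1 loss. Let $0<t\le\eta\le1$ with $t\le1/2$, let $p\in(0,1]$, and let $B^2\ge8m\eta^2$. For every $n$ and every possibly randomized estimator $\hat f$, there is a non-ambiguous $\tau$ with $\|g\|_{\mathcal G}\le B$, with $\gamma\ge t$ everywhere and with $F(\eta)\le p$, such that
$$
\frac{\mathbb E\,\mathcal R_S(\hat f)}{t}\ \ge\ \mathbb E\,\mathcal R(\hat f)\ \ge\ \frac18\min\Big\{p,\ \frac{B^2\log m}{64\,t^3n}\Big\}.
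$$

The strict case is $t=\eta$ and $p=1$. The condition on $B$ is then mild, since every $\eta$-strict classification problem satisfies $\|g\|_{\mathcal G}^2\ge\sum_zg_z(x)^2\ge(m-1)\eta^2$.

### 3.3 Large output spaces

When $\mathcal Y$ is exponentially large, labels cannot be enumerated, and $\|g\|_{\mathcal G}$ may be much larger than the norm of $g^\varphi$. We then modify the improvement step in two ways.

- The audit regresses $L(f(X_i),S_i)$ with the kernel $\langle\psi(f(x)),\psi(f(x'))\rangle\,k(x,x')$. It keeps the same $\mu$ and the same threshold.
- The repair runs plain ridge on the examples of the second batch that fall in $U$, with $\mu=\log(2m)/\theta^2$. The resulting predictor defines $f^+$ on $U$.

A prediction now requires $O(\log n)$ solutions of the decoding problem $\min_z\sum_i\alpha_iL(z,S_i)$. The following guarantee is proven in Appendix A.6.

**Theorem 4 (General decompositions).** Let $\tau$ be non-ambiguous. Suppose that $L(z,S)=\langle\psi(z),\varphi(S)\rangle_{\mathcal H}$ for all $z$ and all observable $S$, with $\mathcal H$ separable, $\|\psi(z)\|\le1$ and $\|g^\varphi\|_{\mathcal H\otimes\mathcal K}\le B$. The output $\hat f$ of the modified cascade at level $t$ satisfies
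$$
\mathbb E\,\mathcal R(\hat f)\le C\Big(F(t)+\frac{1+B^2\log m}{t^4n}\Big).
$$

## 4 Previous works and baselines

**Uniform rates.** Applied to $L$, the analysis of Nowak-Vila et al. (2019) bounds $\mathcal R_S$ at the rate $n^{-(\kappa+1)/(2\kappa+4)}$ when $g\in\mathcal G$ and the margin exponent is $\kappa$. To our knowledge, this is the best earlier rate for a tractable estimator that is uniform under these assumptions alone. When $F(t)=O(t^\kappa)$, Theorem 1 gives $n^{-(\kappa+1)/(\kappa+3)}$. Liu and Dietterich (2014) obtain $O(\log n/n)$ for classes of finite Natarajan dimension, but they require exact minimization of a non-convex empirical loss.

**Exponential rates.** Exponential convergence under a hard margin goes back to Koltchinskii and Beznosova (2005). For partial labelling, Cabannes et al. (2021a) prove it for nearest neighbors, assuming a lower bound on the mass of balls. Cabannes et al. (2021b) obtain exponential and fast polynomial rates for structured prediction from pointwise concentration of the scores, which requires further regularity. Vigogna et al. (2022) obtain exponential rates once $\lambda$ is below a threshold that depends on the distribution.

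Theorem 2(ii) uses the same mechanism as this last work. It adds a data-driven choice of $\lambda$, and it holds together with the optimal uniform bound. Under their additional assumptions, the works above can give bounds smaller than Theorem 1.

**Techniques.** Several of our tools have known antecedents.

- The leave-one-out argument in Lemma 1 follows Mourtada and Rosasco (2022).
- The repair adapts successive elimination (Even-Dar et al., 2006), which Krishnamurthy et al. (2017) combined with per-label regression.
- The audit uses the fact that regression is faster when the noise is small (Srebro et al., 2010).
- Retraining on a filtered region is the principle of boosting (Schapire, 1990).
- Raising the confidence by repetition and validation is classical (Haussler et al., 1991).

### 4.1 An instance where plain ridge is suboptimal

Foster and Krishnamurthy (2021) showed that least squares can fail to exploit small losses in cost-sensitive classification. The next result, proven in Appendix A.7, exhibits a similar failure within the assumptions of Cabannes et al. (2020).

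**Proposition 1 (Lower bound for plain ridge).** There are absolute constants $c_0,t_0>0$ with the following property. Consider the 0-1 loss with $m=3$. Let $B\ge3$, $0<t\le t_0$, $n\ge B^2/t^4$ and $\mu>0$. There exist a finite input space, a universal kernel bounded by one, and a $t$-strictly non-ambiguous $\tau$ with $\|g\|_{\mathcal G}\le B$ and $F(1/4)\le B^2/(t^4n)$, on which plain ridge satisfies
$$
\frac{\mathbb E\,\mathcal R_S(\hat f)}t\ \ge\ \mathbb E\,\mathcal R(\hat f)\ \ge\ c_0\frac{B^2}{t^4n}.
$$

## 5 Applications

### 5.1 Classification

Consider the 0-1 loss and the non-ambiguous problems with $\|g\|_{\mathcal G}\le B$. Put $\varepsilon=B^2\log m/n$ and assume $\varepsilon\le1$. The table gives expected risks in the worst case over distributions and kernels, up to absolute constants.

| Further assumption | Risk | Minimax rate, attained by $f_n$ | Lower bound for plain ridge |
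|---|---|---|---|
| $\eta$-strict, $\eta\le1/2$ | $\mathcal R$ | $\min\{1,\varepsilon/\eta^3\}$ | $B^2/(\eta^4n)$ |
| $F(s)\le(4s)^\kappa$ for all $s>0$ | $\mathcal R$ | $\varepsilon^{\kappa/(\kappa+3)}$ | $(B^2/n)^{\kappa/(\kappa+4)}$ |
| none | $\mathcal R_S$ | $\varepsilon^{1/3}$ | $(B^2/n)^{1/4}$ |

The first minimax rate holds for $B^2\ge\max\{1,8m\eta^2\}$. It follows from Theorems 1 and 3 with $t=\eta$ and $p=1$.

The other two hold for $B^2\ge8m$. Take $t=\varepsilon^{1/(\kappa+3)}/4$ in both theorems, with $\eta=1$ and $p=(4t)^\kappa$ in Theorem 3. The third row is the case $\kappa=0$.

The last column holds for $m=3$, $B\ge3$ and large $n$, with $\eta\le t_0$ in the first row. It follows from Proposition 1 with $t=\eta$ or $t=(B^2/n)^{1/(\kappa+4)}$.

### 5.2 Ranking

Let $\mathcal Y$ be the set of orderings of $M$ items, with the Kendall loss scaled to $[0,1]$. Suppose that each annotation reveals one pairwise comparison, so that $Q=M(M-1)$ sets are observable. We may take $\psi(z)=Q^{-1/2}(L(z,S))_S$ and $\varphi(S)=Q^{1/2}e_S$.

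Here $\log m\le M\log M$ and $\ell_{\min}=2/Q$. Under strict non-ambiguity, Theorem 4 with a dyadic level $t\in(\eta/Q,2\eta/Q]$ gives the rate $1/n$. Its constant is polynomial in $M$, in $1/\eta$ and in the norms in $\mathcal K$ of the functions $x\mapsto\mathbb P(S\mid X=x)$.

## 6 Conclusions

Under the assumptions that gave the rate $n^{-1/4}$, partial labels can be learned at the rate $1/n$ in polynomial time. For classification, the dependence on the ambiguity, the norm and the number of labels is optimal as well.

Our lower bounds concern the 0-1 loss and the worst case over kernels, and we do not claim that the dependence on $\delta$ is optimal. We have not optimized the absolute constants or tested the method empirically. We also do not know whether the extra factor $1/t$ in Theorem 4 can be removed by an algorithm that accesses $\mathcal Y$ only through decoding.

## A Proofs

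In Appendices A.1 to A.3, we fix $h\in\mathcal G$ and write $B=\|h\|_{\mathcal G}$ and $\Delta=\|g-h\|_2$. The variable $X$ always denotes a test input independent of the data.

### A.1 Ridge regression on a list

We begin with three properties of ridge weights.

**Lemma 1 (Ridge weights).** Let $\Phi$ be a measurable map from $\mathcal X$ to the unit ball of a separable Hilbert space. Let $\mu\ge1$, and let $X_0=X,X_1,\dots,X_N$ be i.i.d., with $N\ge0$. Put
$$
\Phi_i=\Phi(X_i),\qquad T=\mu I+\sum_{i=1}^N\Phi_i\otimes\Phi_i,\qquad \alpha_i=\langle\Phi_0,T^{-1}\Phi_i\rangle\quad(1\le i\le N).
$$

(a) We have $|\alpha_i|\le1/\mu$ and $\sum_i\alpha_i^2\le1/(4\mu)$.

(b) For every bounded measurable $u$ and every vector $w$,
$$
\mathbb E\Big(u(X)-\sum_i\alpha_iu(X_i)\Big)^2\le4\,\mathbb E\big(u(X)-\langle w,\Phi(X)\rangle\big)^2+\frac{4\mu\|w\|^2}{N+1}.
$$

(c) For every measurable $v\ge0$, we have $\mathbb E\sum_i\alpha_i^2v(X_i)\le\mathbb E\,v(X)/\mu$.

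*Proof.* Part (a) follows from $\|T^{-1}\|\le1/\mu$ and
$$
\sum_i\alpha_i^2=\langle\Phi_0,T^{-1}(T-\mu I)T^{-1}\Phi_0\rangle\le\sup_{s\ge0}\frac{s}{(s+\mu)^2}=\frac1{4\mu}.
$$

For the other parts, let $T_+=T+\Phi_0\otimes\Phi_0$ and $H_{ij}=\langle\Phi_i,T_+^{-1}\Phi_j\rangle$ for $0\le i,j\le N$. Put $\beta=1+\langle\Phi_0,T^{-1}\Phi_0\rangle\le2$. The Sherman–Morrison formula gives $T^{-1}\Phi_0=\beta\,T_+^{-1}\Phi_0$. Hence $\alpha_i=\beta H_{0i}$ and $\beta(1-H_{00})=1$.

With $\mathbf u=(u(X_i))_{0\le i\le N}$, the residual in (b) therefore equals $\beta\,((I-H)\mathbf u)_0$. By exchangeability, its mean square is at most $4\,\mathbb E\|(I-H)\mathbf u\|^2/(N+1)$. The vector $H\mathbf u$ is the ridge fit of $\mathbf u$ on all $N+1$ points. Comparing the ridge objective at its minimizer and at $w$ gives
$$
\|(I-H)\mathbf u\|^2\le\sum_{i=0}^N\big(u(X_i)-\langle w,\Phi_i\rangle\big)^2+\mu\|w\|^2 .
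$$
Taking expectations proves (b).

The computation in (a), applied to $T_+$, gives $\sum_{j=0}^NH_{ji}^2\le1/(4\mu)$ for each $i$. By exchangeability again,
$$
\mathbb E\sum_{i=1}^N\alpha_i^2v(X_i)\le4\,\mathbb E\sum_{i=0}^NH_{0i}^2v(X_i)=\frac4{N+1}\,\mathbb E\sum_{i,j=0}^NH_{ji}^2v(X_i)\le\frac{\mathbb E\,v(X)}\mu .\qquad\square
$$

Now fit $N$ examples on a fixed list $\Lambda$. For $z\in\Lambda(X)$, the weights $\alpha_i^z$ that define $\hat g_z(X)$ are those of Lemma 1 for the map $\Phi(x)=\mathbf 1_{z\in\Lambda(x)}k_x$, with weight zero on discarded examples. Put $\xi_{iz}=L(z,S_i)-g_z(X_i)$. Then
$$
\hat g_z(X)-g_z(X)=b_z+\sum_i\alpha^z_i\xi_{iz},\qquad b_z=\sum_i\alpha_i^zg_z(X_i)-g_z(X). \tag{5}
$$
Apply Lemma 1(b) with $u=g_z\mathbf 1_{z\in\Lambda(\cdot)}$ and $w=h_z$, and sum over $z$. This gives
$$
\mathbb E\sum_{z\in\Lambda(X)}b_z^2\le A(\mu,N):=4\Delta^2+\frac{4\mu B^2}{N+1}. \tag{6}
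$$

For fixed $z$ and given all inputs, the variables $\xi_{iz}$ are independent and centered. They are bounded by one, and have variance at most $g_z(X_i)$ by Eq. (3). We never use independence between labels.

**Lemma 2 (One round of elimination).** Let $\sigma\in(0,1]$ and $\mu\sigma\ge64$. Write $G_z(x)=\max\{g_z(x),\sigma\}$, and define
$$
d(x)=\sum_{z\in\Lambda(x)}G_z(x)\,\mathbf 1\big\{|\hat g_z(x)-g_z(x)|>G_z(x)/2\big\},\qquad
V=\mathbb E\sum_{z\in\Lambda(X)}g_z(X)\mathbf 1_{g_z(X)>2\sigma}.
$$
Then
$$
\mathbb E\,d(X)\le\frac V4+\frac{16A(\mu,N)}\sigma+2\sigma e^{-\mu\sigma/20}\,\mathbb E|\Lambda(X)| .
$$

*Proof.* Split the error in Eq. (5) as $e'_z+e''_z$, where
$$
e''_z=\sum_{i:\ g_z(X_i)\le2\sigma}\alpha_i^z\xi_{iz}.
$$
A label contributes to $d(X)$ only if $|e'_z|>G_z/4$ or $|e''_z|>G_z/4$, where $G_z=G_z(X)$.

Given the inputs, the mean of $(e_z')^2$ is at most $b_z^2+\sum_i(\alpha_i^z)^2g_z(X_i)\mathbf 1_{g_z(X_i)>2\sigma}$. Use Eq. (6), and Lemma 1(c) with $v=g_z\mathbf 1_{g_z>2\sigma}\mathbf 1_{z\in\Lambda(\cdot)}$. This gives
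$$
\mathbb E\sum_{z\in\Lambda(X)}(e'_z)^2\le A(\mu,N)+V/\mu .
$$
Since $G_z\mathbf 1_{|e_z'|>G_z/4}\le16(e'_z)^2/\sigma$ and $\mu\sigma\ge64$, we obtain the first two terms of the bound.

By Lemma 1(a), the summands of $e''_z$ are bounded by $1/\mu$. Their conditional variances add up to at most $2\sigma/(4\mu)\le G_z/(2\mu)$. Bernstein's inequality yields
$$
\mathbb P\big(|e_z''|>G_z/4\ \big|\ \text{inputs}\big)\le2\exp\Big(-\frac{G_z^2/16}{G_z/\mu+G_z/(6\mu)}\Big)\le2e^{-\mu G_z/20}.
$$
The map $s\mapsto se^{-\mu s/20}$ decreases on $[\sigma,\infty)$. So each label of $\Lambda(X)$ contributes at most $2\sigma e^{-\mu\sigma/20}$, which gives the last term. $\square$

### A.2 Analysis of the cascade

**Lemma 3 (Repair).** For a fixed measurable set $U$, the repair satisfies
$$
\mathbb E\big[\mathbf 1_U(X)\,g_{f^+(X)}(X)\big]\le2\theta\,\mathbb P(X\in U)+C\Big(\frac{\Delta^2}\theta+\frac{B^2\log m}{\theta^2(N+1)}\Big).
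$$

*Proof.* Let $d_j$ be the function $d$ of Lemma 2 for round $j$, with list $\Lambda_{j-1}$ and $\sigma=\theta_j$. Put $D_j=\mathbb E\,d_j(X)$, with $d_0=0$ and $D_0=0$.

Suppose that $j\ge1$, $z\in\Lambda_j(x)$ and $g_z(x)>\theta_j$. Then $\hat g_z^j(x)\le\theta_j/2<g_z(x)/2$, so $z$ contributes $g_z(x)$ to $d_j(x)$. Therefore
$$
\sum_{z\in\Lambda_j(x)}g_z(x)\mathbf 1_{g_z(x)>\theta_j}\le d_j(x). \tag{7}
$$
This also holds for $j=0$, because $g_z\le1=\theta_0$.

We claim that, for almost every $x\in U$,
$$
g_{f^+(x)}(x)\le\theta+2\sum_{j=1}^Jd_j(x). \tag{8}
$$
Let $j$ be the last index with $\Lambda_j(x)\ne\emptyset$, and let $z=f^+(x)$. There are three cases.

- If $g_z(x)>\theta_j$, the claim follows from Eq. (7).
- If $g_z(x)\le\theta_j$ and $j=J$, then $g_z(x)\le\theta$.
- If $g_z(x)\le\theta_j$ and $j<J$, then $f^*(x)$ was removed in some round $j'\le j+1$. Its conditional loss is zero and its score exceeded $\theta_{j'}/2$. Hence $d_{j'}(x)\ge\theta_{j'}\ge\theta_j/2\ge g_z(x)/2$.

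It remains to bound $\sum_jD_j$. Apply Lemma 2 to round $j$, conditionally on the earlier rounds. This is allowed since $\mu_j\theta_j\ge100\log2>64$. By Eq. (7) and $2\theta_j=\theta_{j-1}$, the mean of $V$ is at most $D_{j-1}$.

Write $i=J-j$, so that $\theta_j=2^i\theta$. The batch size plus one is at least $(N+1)/2^{i+1}$. Also $\mathbb E|\Lambda_{j-1}(X)|\le m\,\mathbb P(X\in U)$, and $e^{-\mu_j\theta_j/20}=m^{-5}e^{-5i}$. As $m\ge2$, we get
$$
D_j\le\frac{D_{j-1}}4+C2^{-i}\Big(\frac{\Delta^2}\theta+\frac{B^2(\log m+i)}{\theta^2(N+1)}\Big)+\frac{(2e^{-5})^i}8\,\theta\,\mathbb P(X\in U).
$$
Summing over $j$ gives
$$
\frac34\sum_jD_j\le\frac\theta7\,\mathbb P(X\in U)+C\Big(\frac{\Delta^2}\theta+\frac{B^2\log m}{\theta^2(N+1)}\Big).
$$
We conclude with Eq. (8), since $1+8/21\le2$. $\square$

The repair costs a small multiple of $t\,\mathbb P(X\in U)$. The audit makes this a small fraction of the current risk, up to estimation terms.

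**Lemma 4 (Contraction).** For a fixed predictor $f$, the improvement step satisfies
$$
\mathbb E\,\mathcal R_S(f^+)\le\frac{\mathcal R_S(f)}4+tF(t)+C\Big(\frac{\Delta^2}t+\frac{B^2\log m}{t^2(N+1)}\Big).
$$

*Proof.* Write $r(x)=g_{f(x)}(x)$, let $\hat r(x)=\hat g_{f(x)}(x)$ be the audit score, and put $\mathcal E=\mathbb E(\hat r(X)-r(X))^2$. Use Eqs. (5) and (6), and Lemma 1(c) with $v=g_z\mathbf 1_{f=z}$. Since $\mu=64/t$,
$$
\mathcal E\le A(64/t,N)+t\,\mathcal R_S(f)/64. \tag{9}
$$

Two pointwise inequalities hold almost everywhere:
$$
r\,\mathbf 1_{U^c}\le t\,\mathbf 1_{\gamma<t}+\frac{4(\hat r-r)^2}t,\qquad\qquad t\,\mathbf 1_U\le4r+\frac{16(\hat r-r)^2}t .
$$
For the first, $0<r<t$ implies $\gamma<t$. If instead $r\ge t$ and $\hat r\le t/2$, then $4(\hat r-r)^2\ge r^2\ge tr$. For the second, a point of $U$ has either $r\ge t/4$ or $\hat r-r>t/4$.

Apply Lemma 3 conditionally on the audit batch, with $2\theta=t/32$. Together with the two inequalities, this gives
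$$
\mathbb E\,\mathcal R_S(f^+)\le tF(t)+\frac{4\mathcal E}t+\frac1{32}\Big(4\mathcal R_S(f)+\frac{16\mathcal E}t\Big)+C\Big(\frac{\Delta^2}t+\frac{B^2\log m}{t^2(N+1)}\Big).
$$
After substituting Eq. (9), the coefficient of $\mathcal R_S(f)$ is $1/8+9/128<1/4$. The term $A(64/t,N)/t$ is absorbed in the last parenthesis. $\square$

**Lemma 5 (Cascade).** The output $\hat f$ of the cascade at level $t$ on $n\ge0$ examples satisfies
$$
\mathbb E\,\mathcal R_S(\hat f)\le C\Big(tF(t)+\frac{\Delta^2}t+\frac{1+B^2\log m}{t^2(n+1)}\Big).
$$

*Proof.* Step $s$ uses fresh batches with $N+1\ge(n+1)/2^{s+2}$, and it is followed by $s$ further steps. The initial risk is at most one. Iterating Lemma 4 gives
$$
\mathbb E\,\mathcal R_S(\hat f)\le\frac1{n+1}+C\sum_{s\ge0}4^{-s}\Big(tF(t)+\frac{\Delta^2}t+\frac{2^{s+2}B^2\log m}{t^2(n+1)}\Big),
$$
and the series is geometric. $\square$

### A.3 Proof of Theorem 1

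By Eq. (1), it suffices to bound $\mathcal R_S(f_n)$. Choose $j$ with $t/2<2^{-j}\le t$, and let $l$ be the smallest integer with $2^l\ge\log_2(4/\delta)$. Then $2^l\le C\log(2/\delta)$.

If $j$ or $l$ exceeds $\log_2n$, then $t\Gamma$ is bounded below by a positive absolute constant, and the result follows from $\mathcal R_S\le1$. Assume now that $j,l\le\log_2n$.

**A good candidate exists.** The $2^l$ candidates indexed by $(j,l)$ are independent. Their block size plus one is at least $n/2^{l+1}$. By Lemma 5 and Markov's inequality, each has $\mathcal R_S\le Ct\Gamma$ with probability at least $1/2$. So the candidate $f^\circ$ with the smallest risk among them satisfies this bound with probability at least $1-\delta/4$.

**Validation selects a good candidate.** Condition on the training set. Let $\widehat L(f)$ be the total validation loss, and put $u=\log(4/\delta)$. By convexity, a variable $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$ and $\mathbb Ee^Z\le e^{2\mathbb EZ}$. Moreover $\sum_f\pi_f\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
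$$
\frac{n'}2\mathcal R_S(f)\le\widehat L(f)+\log\frac1{\pi_f}+u\quad\text{for all candidates }f,\qquad
\widehat L(f^\circ)\le2n'\mathcal R_S(f^\circ)+u .
$$
The definition of $\tilde f$ then gives
$$
\mathcal R_S(\tilde f)\le4\mathcal R_S(f^\circ)+\frac{2(j+2l+2)\log2+4u}{n'}\le4\mathcal R_S(f^\circ)+\frac{C\log(2/\delta)}{t^2n}.
$$

**Returning $\bar f$ preserves the bound.** The predictor $\bar f$ depends only on the training set. If $\mathcal R_S(\bar f)>u/n'$, each validation example has positive loss with probability greater than $u/n'$. In that case $\bar f$ is returned with probability at most $e^{-u}=\delta/4$.

The three failure probabilities add up to $\delta$. $\square$

### A.4 Proof of Theorem 2

Put $t=\eta\ell_{\min}$, so that $F(t)=0$. Part (i) is Theorem 1 with $h=g$. In the proof of (ii), constants may depend on $\tau$, $k$ and $\ell$, and it suffices to treat large $n$.

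**Bias.** Let $\Sigma=\mathbb E[k_X\otimes k_X]$ and $g_z^\lambda=(\Sigma+\lambda)^{-1}\Sigma g_z$. As $\lambda\to0$, $g_z^\lambda$ converges in $\mathcal K$, hence uniformly, to the projection of $g_z$ on $(\ker\Sigma)^\perp$. This projection equals $g_z$ almost everywhere, because functions in $\ker\Sigma$ vanish almost everywhere. We can therefore fix a dyadic $\lambda_0<t/12$ such that $\max_z|g_z^{\lambda_0}-g_z|\le t/4$ almost everywhere.

**Fluctuations.** With $\hat\Sigma$ the empirical version of $\Sigma$ on the training set,
$$
\hat g^\lambda_z-g^\lambda_z=(\hat\Sigma+\lambda)^{-1}\frac1{n'}\sum_i\Big[\big(L(z,S_i)-g_z^\lambda(X_i)\big)k_{X_i}-\lambda g_z^\lambda\Big].
$$
The summands are independent, centered and bounded. For such variables $Z_i$ in a separable Hilbert space, with $\|Z_i\|\le M$, Pinelis (1994) gives
$$
\mathbb P\Big(\Big\|\frac1{n'}\sum_iZ_i\Big\|\ge s\Big)\le2e^{-n's^2/(2M^2)}.
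$$
Let $\Omega$ be the event that $\sup_{x,z}|\hat g_z^\lambda(x)-g_z^\lambda(x)|\le\lambda$ for each of the finitely many dyadic $\lambda\in[\lambda_0,1]$. Taking $s=\lambda^2$ shows that $\Omega$ fails with exponentially small probability.

**A safe value exists.** On $\Omega$, for $x$ outside a fixed null set and for $z\ne f^*(x)$,
$$
\hat g^{\lambda_0}_z(x)-\hat g^{\lambda_0}_{f^*(x)}(x)\ge t/2-2\lambda_0>4\lambda_0 .
$$
Since $f^*(X_i)\in S_i$ almost surely, $\lambda_0$ is almost surely safe on $\Omega$. The largest safe value then lies in $[\lambda_0,1]$.

**Safe values give the exact solution.** For a dyadic $\lambda\in[\lambda_0,1]$, consider the deterministic set
$$
E_\lambda=\big\{x:\ g^\lambda_z(x)\le\min\nolimits_yg^\lambda_y(x)+2\lambda\ \text{ for some }z\ne f^*(x)\big\}.
$$
On $\Omega$, every minimizer of $\hat g^\lambda(x)$ minimizes $g^\lambda(x)$ up to $2\lambda$. If $E_\lambda$ is a null set, the plain ridge predictor thus equals $f^*$ almost everywhere.

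Otherwise, let $z(x)$ be the smallest label witnessing $x\in E_\lambda$. With probability at least $1-(1-\eta\,\mathbb P(X\in E_\lambda))^{n'}$, some training example has $X_i\in E_\lambda$ and $z(X_i)\notin S_i$. On $\Omega$, this label minimizes $\hat g^\lambda(X_i)$ up to $4\lambda$, so $\lambda$ is not safe.

A finite union bound shows that, except with exponentially small probability, $\bar f$ exists and equals $f^*$ almost everywhere. Its validation loss is then almost surely zero, and $f_n=\bar f$. $\square$

### A.5 Proof of Theorem 3

We use a product prior, as in Assouad's method. Put
$$
d=\Big\lfloor\frac{B^2}{8t^2}\Big\rfloor\ge\frac{B^2}{16t^2},\qquad q=\min\Big\{\frac pd,\frac{\log m}{4tn}\Big\}.
$$
Give mass $q$ to each of the inputs $1,\dots,d$, and the remaining mass to $0$. Draw labels $y_1,\dots,y_d$ independently and uniformly in $\mathcal Y$, and set $y_x=1$ for every other input.

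At input $x$, the set $S$ contains $y_x$. Each other label is left out independently, with probability $\eta$ if $x=0$ and with probability $t$ otherwise. Then $\gamma\ge t$, so that $\mathcal R_S\ge t\mathcal R$. Also $F(\eta)\le dq\le p$.

**The norm.** For the kernel (4), the sum of a constant $a$ and a square-summable function $v$ has squared norm at most $2a^2+2\sum_xv(x)^2$. Write $g_z=t\mathbf 1_{z\ne1}+v_z$. The quantity $\sum_zv_z(x)^2$ is at most $m\eta^2$ at $x=0$, at most $2t^2$ for $1\le x\le d$, and zero elsewhere. Hence
$$
\|g\|_{\mathcal G}^2\le2mt^2+2m\eta^2+4dt^2\le B^2 .
$$

**The Bayes error.** Fix $1\le j\le d$. Let $I_j$ be the intersection of the sets observed at input $j$, with $I_j=\mathcal Y$ if there are none. A set $S$ has probability $t^{m-|S|}(1-t)^{|S|-1}$ under every label that it contains. The posterior law of $y_j$ is therefore uniform on $I_j$. Whenever $|I_j|\ge2$, any estimator errs at $j$ with conditional probability at least $1/2$.

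By Markov's inequality, input $j$ is observed at most $2nq$ times with probability at least $1/2$. Given such a count and $y_j$, the wrong labels belong to $I_j$ independently, each with probability at least
$$
(1-t)^{2nq}\ge e^{-4tnq}\ge1/m .
$$
So $|I_j|\ge2$ with conditional probability at least $1-(1-1/m)^{m-1}\ge1/2$.

The probability of an error at $j$ is thus at least $1/8$, and the risk averaged over the prior is at least $dq/8$. Some choice of labels has at least this risk. Finally, $dq\ge\min\{p,B^2\log m/(64t^3n)\}$. $\square$

### A.6 Proof of Theorem 4

Let $W\in\mathcal H\otimes\mathcal K$ represent $g^\varphi$, so that $g_z(x)=\langle W,\psi(z)\otimes k_x\rangle$ and $\|W\|\le B$. For the audit, Lemma 1(b) and (c) with $\Phi(x)=\psi(f(x))\otimes k_x$ give Eq. (9) with $\Delta=0$.

For the repair, fix $U$ and use $\Phi(x)=\mathbf 1_U(x)k_x$. Let
$$
b=\sum_i\alpha_ig^\varphi(X_i)-\mathbf 1_U(X)g^\varphi(X).
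$$
Lemma 1(b), applied to each coordinate of $\mathbf 1_Ug^\varphi$ in an orthonormal basis of $\mathcal H$, gives $\mathbb E\|b\|^2\le4\mu B^2/(N+1)$. For $X\in U$, the true label has zero conditional loss, so
$$
g_{f^+(X)}(X)\le2\max_z|\hat g_z(X)-g_z(X)|\le2\|b\|+2\max_z\Big|\sum_i\alpha_i\xi_{iz}\Big| .
$$

Given the inputs, each of the last sums is sub-Gaussian with variance proxy $1/(16\mu)$, by Hoeffding's lemma and Lemma 1(a). The conditional mean of the maximum is thus at most $\sqrt{\log(2m)/(8\mu)}\le\theta/2$. Since $2\|b\|\le\theta+\|b\|^2/\theta$,
$$
\mathbb E\big[\mathbf 1_U(X)g_{f^+(X)}(X)\big]\le2\theta\,\mathbb P(X\in U)+\frac{4B^2\log(2m)}{\theta^3(N+1)} .
$$

This replaces Lemma 3. The proofs of Lemmas 4 and 5 then apply with $\Delta=0$ and with $t^3$ in place of $t^2$. Eq. (1) concludes. $\square$

### A.7 Proof of Proposition 1

We first use a linear kernel, and make it universal at the end. Let $\epsilon\in(0,1)$ be a small absolute constant, and assume $t\le1/4$. Put
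$$
d=\lfloor B^2/(16t^2)\rfloor,\qquad N=\epsilon^4/t^2 .
$$
Then $(2d+2)N\le B^2/t^4\le n$.

**The instance.** The inputs are $o$, $o'$, and $x_j,x_j'$ for $1\le j\le d$. The features $\Phi(o),\Phi(o'),\Phi(x_1),\dots,\Phi(x_d)$ are orthogonal with norm $1/2$, and
$$
\Phi(x_j')=\Phi(x_j)+\Phi(o)-\Phi(o'). \tag{10}
$$
Every input other than $o$ has mass $N/n$. The input $o$ has the remaining mass, which is at least $N/n$. Draw $y_1,\dots,y_d$ independently and uniformly in $\{1,2\}$, and set
$$
g(o)=(\tfrac12,\tfrac12,0),\qquad g(o')=(0,\tfrac14,t),\qquad g_z(x_j)=t\,\mathbf 1_{z\ne y_j},\qquad g(x'_j)=g(x_j)+g(o)-g(o').
$$
At input $x$, each label $z$ is left out of $S$ independently with probability $g_z(x)$.

Each vector $g(x)$ has exactly one zero, and all gaps are at least $t$. Only $o'$ and the $x_j$ can have a gap below $1/4$, so $F(1/4)\le(d+1)N/n\le B^2/(t^4n)$. The function $g$ is linear in $\Phi$, and
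$$
\|g\|_{\mathcal G}^2=4\big(2dt^2+\tfrac12+\tfrac1{16}+t^2\big)\le B^2 .
$$
Note also that $g_2\in[1/4,1/2]$ at $o$, at $o'$ and at every $x_j'$.

**The weights.** Fix $j$ and all labels other than $y_j$. By Chebyshev's inequality, the following holds with probability at least $1-C/N$: each of $o,o',x_j'$ is observed at least $N/2$ times, and each of $x_j,x'_j$ at most $2N$ times. Condition on such inputs.

In the prediction at $x_j$, an example with input $x$ has weight $a(x)=\langle\Phi(x_j),T^{-1}\Phi(x)\rangle$, where $T=\mu I+\sum_i\Phi(X_i)\otimes\Phi(X_i)$. Let $\beta=\max\{|a(o)|,|a(o')|,|a(x_j')|\}$. Eq. (10) gives $0<a(x_j)\le3\beta$.

**A coupling.** Generate the samples for $y_j=1$ and $y_j=2$ together, by setting $L(z,S_i)=\mathbf 1\{\omega_{iz}<g_z(X_i)\}$ with the same independent uniform variables $\omega_{iz}$. Let $Z$ and $Z'$ be the two resulting values of $\hat g_2(x_j)-\hat g_1(x_j)$. If the prediction is correct in both cases, then $Z\ge0\ge Z'$, and hence $|Z|\le|Z-Z'|$.

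Only the losses of labels $1$ and $2$ at $x_j$ and $x_j'$ can differ, each with probability $t$. Therefore
$$
\mathbb E|Z-Z'|\le2t\,(2N\cdot3\beta+2N\beta)=16\epsilon^2\beta\sqrt N,
\qquad\text{so}\qquad
\mathbb P\big(|Z-Z'|>\epsilon\beta\sqrt N\big)\le16\epsilon .
$$

Next, consider the losses of label $2$ at an input that attains $\beta$. They show that $Z$ equals $\pm\beta$ times a binomial variable, plus an independent term. This binomial has at least $N/2$ trials and a parameter in $[1/4,1/2]$, so each of its atoms has mass at most $C/\sqrt N$. Consequently
$$
\mathbb P\big(|Z|\le\epsilon\beta\sqrt N\big)\le C(\epsilon+N^{-1/2}).
$$

Removing the conditioning, both predictions are correct with probability at most $C(\epsilon+N^{-1/2}+N^{-1})$. Choose first $\epsilon$ and then $t_0$ small enough that this is at most $1/2$ for all $t\le t_0$.

Averaged over the labels, the probability of an error at $x_j$ is then at least $1/4$. Some choice of labels therefore satisfies
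$$
\mathbb E\,\mathcal R(\hat f)\ge\frac{dN}{4n}\ge\frac{\epsilon^4B^2}{128\,t^4n}.
$$
Moreover $\mathcal R_S\ge t\mathcal R$, because all gaps are at least $t$.

**A universal kernel.** Replace each input by $M$ equally likely copies with the same features and the same $g$, and add $\frac14\mathbf 1_{x=x'}$ to the kernel. The new kernel is bounded by one and strictly positive definite on a finite set, hence universal. The norm of $g$ does not increase.

With probability at least $1-(n+1)^2/M$, the training inputs and the test input are all distinct. On this event, plain ridge coincides with the estimator analyzed above, with $\mu+1/4$ in place of $\mu$. That analysis holds for every ridge parameter. Taking $M$ large enough proves the proposition with $c_0=\epsilon^4/256$. $\square$
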